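# An O(√n (log n · log(nχ̄\*) + log(1/ε))) iteration bound for primal–dual cone affine scaling from any feasible start

Claude

*Autonomous unpublished manuscript*

**Abstract**

The primal–dual cone affine scaling algorithm of Sturm and Zhang reduces the duality gap of a linear program by a factor $\varepsilon$ in $O(\sqrt n\log(1/\varepsilon))$ iterations, provided that it starts near the central path. We remove this hypothesis. From any feasible primal–dual pair, possibly on the boundary, the same reduction takes
$$O\big(\sqrt n\,(\log n\,\log(n\bar\chi_A^*)+\log(1/\varepsilon))\big)$$
cone affine scaling iterations. Here $\bar\chi_A^*$ is the scaling invariant condition number of the constraint matrix. The bound does not involve the right-hand side, the costs or the starting point. With one more factor $\log n$, a solvable problem can be started from a pair that violates the sign constraints. Each violation is then reduced by a factor $\varepsilon$ relative to its own size, and the final gap is small in a componentwise sense. The iterations are performed in exact real arithmetic, on auxiliary programs with $O(n)$ variables.

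*Keywords:* Linear programming; Primal–dual interior point algorithm; Cone affine scaling; Warm start; Condition number

## 1. Introduction

Dikin's affine scaling method [5] optimizes over an ellipsoid inscribed in the nonnegative orthant. The direction of Padberg [14] and of Goldfarb and Xiao [7] results when a circular cone is used instead. Sturm and Zhang [17] developed the primal–dual version of this idea and showed that it attains Renegar's [15] bound of $O(\sqrt nL)$ iterations. Their theorem assumes that the starting pair is feasible, lies in a narrow neighbourhood of the central path, and has gap at most $2^{O(L)}$.

There are two standard ways to do without such a start. The target-following methods of Mizuno [12] and Jansen et al. [8] accept any strictly feasible pair $(x^0,s^0)$. They reduce its gap by a factor $\varepsilon$ in
$$O\big(\sqrt n\,(\log\sigma+\log(1/\varepsilon))\big)\ \text{iterations},\qquad \sigma:=\frac{\max_j x^0_js^0_j}{\min_j x^0_js^0_j}. \tag{1}$$
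The ratio $\sigma$ can be arbitrarily large, and (1) says nothing about a start on the boundary. Alternatively, the problem can be embedded in an artificial one with a known center [9,23]. Progress is then measured from that center, and the time needed to do better than $(x^0,s^0)$ depends on the magnitudes of the data. Lee and Sidford [10] replaced $\sqrt n$ by the square root of the rank, up to logarithms, but their bound also involves these magnitudes and the distance from the start to the boundary.

Bounds that depend on the constraint matrix alone go back to Tardos [18]. Vavasis and Ye [22] solve a linear program exactly in $O(n^{3.5}\log(n\bar\chi_A))$ iterations, and Dadush, Huiberts, Natura and Végh [2] lowered this to $O(n^{2.5}\log n\log(n\bar\chi_A^*))$. Dadush, Natura and Végh [4] use $O(mn)$ calls to an approximate solver, or $O(m)$ calls for a feasibility problem. For homogeneous systems, $O(\sqrt n\log(n\bar\chi_A))$ iterations suffice [21]. We know of no earlier bound of nearly this order for halving the gap of an arbitrary feasible pair of a general linear program.

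In this paper we prove such a bound. From any feasible pair, the gap is reduced by a factor $\varepsilon$ in
$$O\big(\sqrt n\,(\log n\,\log(n\bar\chi_A^*)+\log(1/\varepsilon))\big) \tag{2}$$
iterations, and the output is exactly feasible (Theorem 4.1 and Corollary 4.1). Thus the unbounded term $\log\sigma$ in (1) is replaced by a term that depends only on the matrix. For a totally unimodular matrix with arbitrary real right-hand side and costs, (2) reads $O(\sqrt n(\log^2n+\log(1/\varepsilon)))$. Theorem 4.2 extends the result to starts with negative entries, at the price of another factor $\log n$ and a small relaxation of the initially violated constraints. These are approximation results. They do not lower the order $\sqrt nL$ for solving a problem exactly from a centered start.

The method computes a scaling in which the problem has a well-sized interior point. For every threshold, a homogeneous system tells which scaling factors exceed it. The answers are nested, so all factors can be found in $O(\log n)$ rounds of bisection, each of which is one run of cone affine scaling on at most $n+2$ variables.

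Several ingredients are borrowed. The theorem of the alternative is due to Tucker [20] and Minty [11], and the threshold construction is in the spirit of Edmonds and Fulkerson [6]. Tarjan [19] used the same bisection for strong components of digraphs. Estimating through ratios in elementary vectors follows [2,4]. The componentwise view of errors is that of Oettli and Prager [13].

We now fix the notation. The programs are
$$(P)\quad \min\{c^{\mathrm T}x\mid Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^{\mathrm T}y\mid A^{\mathrm T}y+s=c,\ s\ge0\},$$
with a real $m\times n$ matrix $A$ of rank $m$, and $n\ge2$. Both are assumed feasible. Interior points need not exist. Throughout, $0<\varepsilon\le1/2$.

For a subspace $\mathcal U$ and vectors $\bar u,\bar v$, let $\mathrm{LP}(\mathcal U,\bar u,\bar v)$ be the primal–dual problem whose feasible pairs are the nonnegative $u\in\bar u+\mathcal U$ and $v\in\bar v+\mathcal U^\perp$. The gap of such a pair is $u^{\mathrm T}v$. Any two pairs in these affine spaces satisfy
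$$u^{\mathrm T}v+\hat u^{\mathrm T}\hat v=u^{\mathrm T}\hat v+\hat u^{\mathrm T}v. \tag{3}$$
Put $\mathcal W:=\mathrm{Ker}(A)$. A *starting pair* is any $(x^0,s^0)$ with $Ax^0=b$ and $s^0\in c+\mathcal W^\perp$. Then (P) and (D) form $\mathrm{LP}(\mathcal W,x^0,s^0)$. We write $e$ for the all-one vector and $[n]$ for $\{1,\dots,n\}$. The positive and negative parts of $x$ are $x^+,x^-\ge0$, and $|x|=x^++x^-$.

Let $\kappa\ge1$ be the largest absolute entry of any simplex tableau $A_B^{-1}A$, and let $\bar\chi_A\ge\kappa$ be the largest spectral norm of a tableau. The infimum of $\bar\chi_{AD}$ over positive diagonal $D$ is $\bar\chi^*_A$. The algorithms use a number
$$\gamma\ge4n\kappa. \tag{4}$$
Section 4.4 shows that it need not be known.

Section 2 derives the scaling, and Section 3 states the algorithms. Their iteration bounds are proved in Section 4. Section 5 compares the results with earlier ones.

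## 2. The bottleneck scaling

### 2.1. Cone affine scaling as a subroutine

By an *iteration* we always mean a main iteration of Algorithm 1 of [17] with $\beta=1/2$. We use the following facts from [17, Eq. (15), Lemmas 2.1 and 4.1], for a problem with $k\ge2$ variables started on the central path.

- The whole segment of each step lies in the neighbourhood $\mathcal N(1/2)$. There, every product $x_js_j$ is between $1/5$ and $9/4$ times the average product.
- The gap decreases linearly along each step. Every step after the first multiplies it by at most $1-1/(100\sqrt k)$.

Suppose that all products initially equal $\mu^0>1$. By shortening the last step, we reach a feasible pair with gap exactly $k$ within $2+100\sqrt k\ln\mu^0$ iterations. All its products lie in $[1/5,3]$.

The next lemma applies this to an artificial problem of the type used in [9].

**Lemma 2.1.** *Let $\mathcal U\subseteq\mathbb R^k$ with $1\le k\le n$, and let $M\ge1$, $0<\delta\le1$. Suppose that $|\bar u|,|\bar v|\le Me$ and that $\mathrm{LP}(\mathcal U,\bar u,\bar v)$ has a feasible pair with entries at most $M$. Then $O(\sqrt n\log(nM/\delta))$ iterations yield vectors $u,v>0$, $u'\in\bar u+\mathcal U$ and $v'\in\bar v+\mathcal U^\perp$ such that*
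$$\tfrac15\le u_jv_j\le3\ \text{ for all }j,\qquad 0\le u-u'\le\delta e,\qquad 0\le v-v'\le\delta e.$$

**Proof.** Put $\Omega:=16kM^2/\delta$, $f:=\Omega e-\bar u$ and $h:=\Omega e-\bar v$. The entries of $f$ and $h$ lie in $[0,2\Omega]$. The subspaces
$$\{(w+\alpha f,\ \alpha,\ -h^{\mathrm T}(w+\alpha f))\mid w\in\mathcal U,\ \alpha\in\mathbb R\},\qquad \{(z+\alpha h,\ -f^{\mathrm T}z,\ \alpha)\mid z\in\mathcal U^\perp,\ \alpha\in\mathbb R\}$$
are orthogonal, and their dimensions add up to $k+2$. Translate them by $(\Omega e,1,\Omega^2)$ and $(\Omega e,\Omega^2,1)$ respectively. This gives a primal–dual problem in nonnegative variables $(u,\lambda,\lambda')$ and $(v,\nu',\nu)$, with constraints
$$\begin{aligned}u':=u-\lambda f&\in\bar u+\mathcal U,& \lambda'&=\Omega^2+h^{\mathrm T}(\Omega e-u),\\ v':=v-\nu h&\in\bar v+\mathcal U^\perp,& \nu'&=\Omega^2-f^{\mathrm T}(v'-\bar v).\end{aligned}$$
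The two translation vectors form a feasible pair with all products equal to $\Omega^2$. Starting there, we reach gap $k+2$ in $O(\sqrt n\log\Omega)$ iterations, with all products in $[1/5,3]$.

Let $(\hat u,\hat v)$ be the feasible pair in the hypothesis. With $\hat\lambda=\hat\nu=0$ it extends to a feasible pair of the artificial problem, because
$$\hat\lambda'\ge\Omega^2,\qquad \hat\nu'\ge\Omega^2-4kM\Omega\ge\Omega^2/2.$$
Applying (3) to this pair and the computed one gives
$$(\lambda+\nu)\Omega^2/2\le k+2+kM^2\le4kM^2.$$
Hence the entries of $\lambda f$ and $\nu h$ are at most $16kM^2/\Omega=\delta$. □

The bound on the length of this run depends only on $k$, $M$ and $\delta$, whether or not the hypothesis holds. If a well-sized interior pair exists, the errors can be removed.

**Lemma 2.2.** *Let $\mathcal U\subseteq\mathbb R^k$ with $1\le k\le n$. Suppose that $|\bar u|,|\bar v|\le Me$ and that $\mathrm{LP}(\mathcal U,\bar u,\bar v)$ has a feasible pair with entries in $[1,M]$. Then $O(\sqrt n\log(nM))$ iterations yield a feasible pair with all products in $[1/5,4]$.*

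**Proof.** Let $\delta:=1/(8kM^2)$. Apply Lemma 2.1 to $\bar u-\delta e$ and $\bar v-\delta e$, with $M+1$ in place of $M$. Put $\tilde u:=u'+\delta e$ and $\tilde v:=v'+\delta e$. Then $u\le\tilde u\le u+\delta e$ and $v\le\tilde v\le v+\delta e$. So $(\tilde u,\tilde v)$ is feasible for $\mathrm{LP}(\mathcal U,\bar u,\bar v)$, and
$$\tfrac15\le\tilde u_j\tilde v_j\le3+\delta(\tilde u_j+\tilde v_j).$$
Let $S:=e^{\mathrm T}(\tilde u+\tilde v)$. Applying (3) with the pair in the hypothesis gives $S\le3k+\delta S+kM^2$. Thus $S\le8kM^2=1/\delta$, and every product is at most 4. □

### 2.2. Sign partitions

An *elementary vector* of a subspace is a nonzero vector of minimal support. Every vector $w$ in a subspace of $\mathbb R^n$ is a sum of at most $n$ elementary vectors $g$ that *conform* to $w$, meaning that $g_i\ne0$ implies $g_iw_i>0$. See [16] or [4, Lemma 2.1].

If $g$ is elementary in $\mathcal W$ or in $\mathcal W^\perp$, and $g_j\ne0$, then
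$$\|g\|_\infty\le\kappa|g_j|. \tag{5}$$
For $g\in\mathcal W$, extend the support of $g$ without $j$ to a basis. The basic entries of $-g/g_j$ then form column $j$ of the tableau. For $g\in\mathcal W^\perp$, the columns of $A$ on which $g$ vanishes have rank $m-1$. Completing $j$ to a basis with such columns makes $g/g_j$ a row of the tableau.

Let $F,Z\subseteq[n]$ be disjoint, and let $J:=[n]\setminus(F\cup Z)$. Define
$$\mathcal W(F,Z):=\{w_J\mid w\in\mathcal W,\ w_Z=0\}.$$
Its orthogonal complement is $\{z_J\mid z\in\mathcal W^\perp,\ z_F=0\}$.

A *primal certificate* for $j\in J$ is a vector $w\in\mathcal W$ with $w_Z=0$, $w_J\ge0$ and $w_j>0$. A *dual certificate* for $j$ is a vector $z\in\mathcal W^\perp$ with $z_F=0$, $z_J\ge0$ and $z_j>0$. Tucker's theorem [20], applied to $\mathcal W(F,Z)$, says that each $j\in J$ has a certificate of exactly one kind. By conformal decomposition, it can be chosen elementary.

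**Definition 2.1** (*Sign partition*). The set $B(F,Z)$ consists of $F$ and the indices with a primal certificate. Its complement $N(F,Z)$ consists of $Z$ and the indices with a dual certificate.

A primal certificate is supported in $B(F,Z)$, since it certifies every index of $J$ in its support. Likewise, a dual certificate is supported in $N(F,Z)$.

**Lemma 2.3.** *Let $F',Z'$ be another pair of disjoint sets.*

(i) *If $F\subseteq F'$ and $Z'\subseteq Z$, then $B(F,Z)\subseteq B(F',Z')$.*

(ii) *If $F\subseteq F'\subseteq B(F,Z)$ and $Z\subseteq Z'\subseteq N(F,Z)$, then $B(F',Z')=B(F,Z)$.*

**Proof.** In both cases, a primal certificate for $(F,Z)$ vanishes on $Z'$ and is nonnegative outside $F'$. Hence $B(F,Z)\subseteq B(F',Z')$. In case (ii), the same argument for dual certificates gives $N(F,Z)\subseteq N(F',Z')$. □

For a single pair $(F,Z)$, the next lemma is essentially the bound for homogeneous systems in [21].

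**Lemma 2.4.** *Given several pairs $(F,Z)$ whose sets $J$ are mutually disjoint, all their sign partitions can be computed with $O(\sqrt n\log\gamma)$ iterations in total.*

**Proof.** Pairs with $J=\emptyset$ need no computation. Let $\mathcal U$ be the Cartesian product of the remaining spaces $\mathcal W(F,Z)$. It has at most $n$ coordinates. Apply Lemma 2.1 with $\bar u=\bar v=0$, $M=1$ and $\delta=1/\gamma$.

Suppose that $j\in J$ has a primal certificate, and take an elementary one, $g$, with $g_j=1$. Since $g_J^{\mathrm T}v'_J=0$, (4) and (5) give
$$v_j\le g_J^{\mathrm T}v_J=g_J^{\mathrm T}(v-v')_J\le n\kappa/\gamma\le\tfrac14.$$
Therefore $u_j\ge4/5>v_j$. Symmetrically, a dual certificate gives $v_j>u_j$. Comparing $u$ with $v$ reveals all the partitions. □

### 2.3. Derivation of the scaling

Let $(x^0,s^0)$ be feasible, with gap $\mu:=(x^0)^{\mathrm T}s^0>0$. We call the numbers $x_j^0$ and $\mu/s_j^0$ the *data values*, with $\mu/0=\infty$. Note that $x_j^0\le\mu/s_j^0$.

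Put $\theta_0:=0$. Let $\theta_{k+1}$ be the smallest finite data value exceeding $\gamma\theta_k$, as long as one exists. This produces levels $\theta_1<\dots<\theta_K$ with $1\le K\le2n$. Put $\theta_{K+1}:=\infty$. By construction, for $0\le k\le K$,
$$\text{every data value smaller than }\theta_{k+1}\text{ is at most }\gamma\theta_k. \tag{6}$$
For $1\le k\le K+1$ define
$$F_k:=\{j\mid x_j^0\ge\theta_k\},\qquad Z_k:=\{j\mid \mu/s_j^0<\theta_k\},\qquad B_k:=B(F_k,Z_k).$$
Put also $B_0:=[n]$, $B_{K+2}:=\emptyset$ and $N_k:=[n]\setminus B_k$. By Lemma 2.3(i),
$$B_0\supseteq B_1\supseteq\dots\supseteq B_{K+2}. \tag{7}$$

**Definition 2.2** (*Bottleneck scaling*). For $j\in B_k\setminus B_{k+1}$, let $d_j:=\theta_k$. Write $J_0$, $J_\infty$ and $J_*$ for the sets on which $d_j$ is zero, infinite, and neither.

**Theorem 2.1.** *The bottleneck scaling has the following properties.*

(i) *$x^0$ vanishes on $J_0$, and $s^0$ vanishes on $J_\infty$. For $j\in J_*$ we have $x_j^0\le\gamma d_j$ and $s_j^0\le\mu/d_j$.*

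(ii) *There is a feasible pair $(\hat x,\hat s)$, with $\hat x$ zero on $J_0$ and $\hat s$ zero on $J_\infty$, such that*
$$\gamma^{-2}\le\hat x_j/d_j\le\gamma^2,\qquad \gamma^{-2}\le d_j\hat s_j/\mu\le\gamma^2\qquad(j\in J_*).$$

(iii) *$\mathcal W$ contains a vector with support $J_\infty$, and $\mathcal W^\perp$ contains a vector with support $J_0$, whose nonzero entries lie in $[1,\gamma]$.*

**Proof.** (i) Let $d_j=\theta_k$. If $k\le K$, then $j\notin F_{k+1}$, so $x_j^0\le\gamma\theta_k$ by (6). If $k\ge1$, then $j\notin Z_k$, so $\mu/s_j^0\ge\theta_k$.

(ii) Fix $j\in J_*$ with $d_j=\theta_k$. If $j\in F_k$, then $x_j^0\ge d_j$ and we put $w^j:=0$. Otherwise let $w^j$ be an elementary primal certificate for $j$ with respect to $(F_k,Z_k)$, scaled so that $\|w^j\|_\infty=\theta_k$. By (5), $w_j^j\ge d_j/\kappa$.

The negative entries of $w^j$ occur in $F_k$, so $(w^j)^-\le x^0$. Its support lies in $B_k$, so $|w^j|\le d$. The vector
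$$\hat x:=x^0+\frac1{2n}\sum_{j\in J_*}w^j$$
therefore vanishes on $J_0$ and satisfies
$$\frac12x^0+\frac1{2n}\sum_{j\in J_*}(w^j)^+\le\hat x\le x^0+\frac12d.$$
Hence $\hat x$ is feasible, and $d_j/(2n\kappa)\le\hat x_j\le(\gamma+\frac12)d_j$ on $J_*$.

For the dual vector we use $j\in N_{k+1}$. By (6), every $i\in Z_{k+1}$ has $s_i^0\ge\mu/(\gamma\theta_k)$. If $j\in Z_{k+1}$, put $z^j:=0$. Otherwise let $z^j$ be an elementary dual certificate for $j$ with respect to $(F_{k+1},Z_{k+1})$, scaled so that $\|z^j\|_\infty=\mu/(\gamma\theta_k)$. Then $z_j^j\ge\mu/(\kappa\gamma d_j)$ and $(z^j)^-\le s^0$.

The support of $z^j$ lies in $N_{k+1}$, where $d_i\le\theta_k$. So $z^j$ vanishes on $J_\infty$, and $|z_i^j|\le\mu/d_i$ on $J_*$. As before, $\hat s:=s^0+\frac1{2n}\sum_jz^j$ is feasible, vanishes on $J_\infty$, and satisfies
$$\frac{\mu}{2n\kappa\gamma d_j}\le\hat s_j\le\frac{3\mu}{2d_j}\qquad(j\in J_*).$$
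With (4), this proves (ii).

(iii) We have $J_\infty=B_{K+1}$ and $F_{K+1}=\emptyset$. Each $j\in J_\infty$ thus has a nonnegative elementary certificate supported in $J_\infty$. Scale it so that its $j$th entry is 1. By (5), the sum of these certificates has entries in $[1,n\kappa]$ on $J_\infty$. The same argument applies to $J_0=N_1$, since $Z_1=\emptyset$. □

The vectors constructed in this proof are never computed. Only $d$ is needed.

## 3. The algorithms

The first algorithm finds $d$ by bisection and then applies Lemma 2.2 in the scaled space.

**Algorithm 1.** $(A,x^0,s^0,\gamma,\varepsilon)$

*Input:* A feasible pair $(x^0,s^0)$.

*Output:* A feasible pair $(x,s)$ with $x^{\mathrm T}s\le\varepsilon\,(x^0)^{\mathrm T}s^0$.

*Step 0 (Initialization).* If the gap $\mu$ is zero, return the input. Otherwise compute the levels $\theta_k$, and mark the indices $0$ and $K+2$.

*Step 1 (Bisection round).* For every two consecutive marked indices $i<l$ with $l-i\ge2$, let $k:=\lfloor(i+l)/2\rfloor$ and form the pair
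$$(F_k\cup B_l,\ Z_k\cup N_i). \tag{8}$$
Compute the sign partitions of all these pairs by one application of Lemma 2.4. Record them as $(B_k,N_k)$ and mark the indices $k$. Repeat until all of $0,\dots,K+2$ are marked.

*Step 2 (Scaled problem).* Let $D:=\mathrm{diag}(d_{J_*})$ and $\rho:=\gamma^2/\varepsilon$. Apply Lemma 2.2 with
$$\mathcal U=D^{-1}\mathcal W(J_\infty,J_0),\qquad \bar u=\rho D^{-1}x^0_{J_*},\qquad \bar v=\rho Ds^0_{J_*}/\mu,\qquad M=\rho\gamma^2.$$
Call the result $(u,v)$.

*Step 3 (Lifting).* Solve linear equations to find $x\in x^0+\mathcal W$ and $s\in s^0+\mathcal W^\perp$ with
$$x_{J_*}=Du/\rho,\qquad x_{J_0}=0,\qquad s_{J_*}=\mu D^{-1}v/\rho,\qquad s_{J_\infty}=0.$$

*Step 4 (Restoring signs).* If $J_\infty\ne\emptyset$, apply Lemma 2.2 to the space of vectors of $\mathcal W$ supported in $J_\infty$, regarded as a subspace of $\mathbb R^{J_\infty}$. Use $\bar u=0$, $\bar v=e$ and $M=\gamma$. Add a multiple of the resulting positive primal vector to $x$, large enough to make $x\ge0$. Treat $s$ likewise, using $\mathcal W^\perp$ and $J_0$.

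Now let $(x^0,s^0)$ be a starting pair with arbitrary signs. Put
$$p:=|x^0|,\qquad q:=|s^0|,\qquad I:=\{j\mid x_j^0<0\},\qquad t_0:=\max_jp_jq_j.$$
Let $t_1<\dots<t_T$ be the distinct products $p_iq_j$ that exceed $t_0$, and put $t_{T+1}:=\infty$. Note that $T\le n^2$.

On the set $\mathcal X:=\{x\in x^0+\mathcal W\mid x_j\ge0\text{ for }j\notin I\}$ we consider, for $t\ge0$, the penalty function
$$\Phi_t(x):=\sum_{j\in I}\frac{x_j^-}{p_j}+\frac{q^{\mathrm T}x^+}{t},\qquad \varphi(t):=\min_{x\in\mathcal X}\Phi_t(x).$$
For $t=0$, the last fraction is zero if $q^{\mathrm T}x^+=0$ and infinite otherwise. The function $\varphi$ is nonincreasing. For $t\ge t_0$, Lemma 4.1 below uses Algorithm 1 to compute a point $x[t]\in\mathcal X$ with
$$\Phi_t(x[t])\le\varphi(t)+\varepsilon/8. \tag{9}$$
Put $\Gamma:=\gamma^2/\varepsilon$. An index $k\in\{0,\dots,T\}$ is *accepted* if $\Phi_{\Gamma t_k}(x[\Gamma t_k])\le\varepsilon$, and *rejected* otherwise. We shall see that $T$ is accepted.

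**Algorithm 2.** $(A,x^0,s^0,\gamma,\varepsilon)$

*Input:* Any starting pair $(x^0,s^0)$.

*Output:* A pair as described in Theorem 4.2.

*Step 1 (Primal search).* If $0$ is accepted, set $k:=0$. Otherwise bisect $\{0,\dots,T\}$, keeping the lower end rejected and the upper end accepted, until the ends are $k-1$ and $k$. Set $\hat x:=x[\Gamma t_k]+\varepsilon(x^0)^-$.

*Step 2 (Dual search).* Exchange the roles of $(\mathcal W,x^0)$ and $(\mathcal W^\perp,s^0)$, and obtain $\hat s$ in the same way.

*Step 3 (Gap reduction).* Apply Algorithm 1 to $\mathrm{LP}(\mathcal W,\hat x,\hat s)$, starting from $(\hat x,\hat s)$, with reduction factor $\varepsilon/(7\Gamma^2)$.

## 4. Convergence analysis

### 4.1. The convergence result for a feasible start

**Theorem 4.1.** *Let $(x^0,s^0)$ be any feasible pair of* (P) *and* (D)*, and let $\gamma\ge4n\kappa$. Algorithm 1 returns a feasible pair with $x^{\mathrm T}s\le\varepsilon\,(x^0)^{\mathrm T}s^0$ after*
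$$O\big(\sqrt n\,(\log(K+2)\log\gamma+\log(1/\varepsilon))\big)$$
*iterations, where $K\le2n$ is the number of levels. Each iteration is performed on a program with at most $n+2$ variables.*

**Proof.** Assume $\mu>0$. Suppose that the sets with marked indices are correct before a round of Step 1. By (7), $B_l\subseteq B_k$ and $N_i\subseteq N_k$. Lemma 2.3(ii) then shows that the pair (8) has sign partition $(B_k,N_k)$.

The indices outside both sets of (8) lie in $B_i\setminus B_l$. By (7), these differences are disjoint for different intervals of the round. So Lemma 2.4 applies and the new sets are correct. There are $\lceil\log_2(K+2)\rceil$ rounds, each of $O(\sqrt n\log\gamma)$ iterations.

Since $\mu>0$, Theorem 2.1(i) shows that $J_*\ne\emptyset$. It also gives $0\le\bar u,\bar v\le Me$ in Step 2. The pair of Theorem 2.1(ii), scaled in the same way, is feasible for $\mathrm{LP}(\mathcal U,\bar u,\bar v)$. Its entries lie in $[\rho\gamma^{-2},\rho\gamma^2]\subseteq[1,M]$. Hence Lemma 2.2 applies and takes $O(\sqrt n\log(\gamma/\varepsilon))$ iterations.

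The equations in Step 3 are solvable, by Theorem 2.1(i) and the descriptions of $\mathcal W(J_\infty,J_0)$ and its complement. Theorem 2.1(iii) supplies the hypothesis of Lemma 2.2 in Step 4, which takes $O(\sqrt n\log\gamma)$ iterations. That step changes only $x_{J_\infty}$ and $s_{J_0}$. The final pair is therefore feasible, and
$$x^{\mathrm T}s=\sum_{j\in J_*}x_js_j=\frac{\mu}{\rho^2}u^{\mathrm T}v\le\frac{4n\mu}{\rho^2}\le\varepsilon\mu.\qquad\square$$

The work outside the iterations is dominated by $O(\log n)$ Gaussian eliminations. Indeed, within one round, the first sets in (8) and the complements of the second sets form a chain. If the columns of $A$ are ordered along this chain, one row echelon form displays matrices for all the spaces of that round as diagonal blocks.

If (P) and (D) have interior points, the output is also well centered. In that case $J_0=J_\infty=\emptyset$, because the vectors in Theorem 2.1(iii) would otherwise force $x_{J_0}=0$ or $s_{J_\infty}=0$ for all feasible pairs. All products $x_js_j$ are then within a factor 20 of each other.

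### 4.2. Two estimates for the penalty function

**Lemma 4.1.** *For $t\ge t_0$, a point $x[t]\in\mathcal X$ satisfying (9) can be computed in $O(\sqrt n(\log n\log\gamma+\log(1/\varepsilon)))$ iterations.*

**Proof.** For $t>0$, $\varphi(t)$ is the optimal value of
$$\min\Big\{q^{\mathrm T}x'/t+\sum_{j\in I}x''_j/p_j\ \Big|\ Ax'-A_Ix''=b,\ x'\ge0,\ x''\ge0\Big\}.$$
The cost vector is nonnegative, so it is a feasible dual slack. The point $x'=(x^0)^+$, $x''=p_I$ is primal feasible. Since $t\ge t_0$, the gap of this pair is at most $n$.

If $t=0$, then $t_0=0$, and $x^0_j=0$ whenever $q_j>0$. We delete these columns and the first term of the objective, and use the same starting pair.

In either case there are at most $2n$ variables. After redundant rows are removed, every tableau entry is, up to sign, a tableau entry of $A$. So Theorem 4.1 applies with $2\gamma$ in place of $\gamma$. Use it with reduction factor $\varepsilon/(8n)$, and let $x[t]:=x'-x''$, where $x''$ is extended by zeros. The value $\Phi_t(x[t])$ does not exceed the objective value of $(x',x'')$, which proves (9). □

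The next lemma shows that $\varphi$ cannot fall from a moderate value to nearly zero far from the products $p_iq_j$. This is why a search over at most $n^2+1$ values suffices.

**Lemma 4.2.** *Let $0\le k\le T$, and let $t>0$ be finite with $t\le t_{k+1}/\Gamma$ and $\varphi(t)\le1$. Then*
$$\varphi(\Gamma t_k)\le\varphi(t)+\varepsilon/4.$$

**Proof.** By monotonicity we may assume $t>\Gamma t_k\ge t_0$. Let $x$ attain $\varphi(t)$, so that $q^{\mathrm T}x^+\le t$. Write $x-x^0$ as a sum of at most $n$ conforming elementary vectors $g$.

For each $g$, let $\alpha(g)$ be its smallest nonzero absolute entry. Let $\pi(g):=\max\{q_i\mid g_i>0\}$, with $\pi(g):=0$ if $g\le0$. If $g_i>0$, then $g_i\le x_i^++p_i$, and so $q_ig_i\le t+t_0\le2t$. By (5),
$$\pi(g)\|g\|_\infty\le2\kappa t. \tag{10}$$

Call $g$ *long* if $\pi(g)\alpha(g)>t_k$. Put $\lambda_g:=t_k/(\pi(g)\alpha(g))$ for long $g$, and $\lambda_g:=1$ otherwise. Define
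$$\tilde x:=x^0+\sum_g\lambda_gg.$$
Each $\tilde x_j$ lies between $x^0_j$ and $x_j$, so $\tilde x\in\mathcal X$. By (5), $\lambda_gq^{\mathrm T}g^+\le n\kappa t_k$ for every $g$. Since $p^{\mathrm T}q\le nt_k$, we obtain
$$q^{\mathrm T}\tilde x^+\le p^{\mathrm T}q+n^2\kappa t_k\le2n^2\kappa t_k. \tag{11}$$

Now fix $j\in I$, and consider the long vectors $g$ with $g_j>0$. For each of them, the product $p_j\pi(g)$ is either at most $t_k$ or at least $t_{k+1}$.

If the first alternative holds for some such $g$, then $\lambda_gg_j\ge t_k/\pi(g)\ge p_j$. By conformity, $\tilde x_j\ge0$.

Otherwise all these vectors satisfy $p_j\pi(g)\ge\Gamma t$, and (10) gives $g_j\le2\kappa p_j/\Gamma$. Then $\tilde x_j\ge x_j-2n\kappa p_j/\Gamma$.

In both cases $\tilde x_j^-/p_j\le x_j^-/p_j+2n\kappa/\Gamma$. Summing over $I$ and using (11), we find
$$\Phi_{\Gamma t_k}(\tilde x)\le\varphi(t)+4n^2\kappa/\Gamma\le\varphi(t)+\varepsilon/4.$$
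This includes the case $t_k=0$, in which (11) gives $q^{\mathrm T}\tilde x^+=0$. □

### 4.3. The convergence result for an arbitrary start

An infeasible start has no meaningful gap, so we measure the final gap against
$$G:=|x^0|^{\mathrm T}|s^0|+\omega_P+\omega_D,$$
where
$$\omega_P:=\min\{|s^0|^{\mathrm T}x\mid x\text{ feasible for (P)}\},\qquad \omega_D:=\min\{|x^0|^{\mathrm T}s\mid s\text{ feasible for (D)}\}.$$
For a feasible start, $G$ lies between the initial gap and three times that gap. The algorithm does not need to know $G$.

**Theorem 4.2.** *Let* (P) *and* (D) *be feasible, let $(x^0,s^0)$ be any starting pair, and let $\gamma\ge4n\kappa$. Algorithm 2 returns $x,s\ge0$ with*
$$x-\varepsilon(x^0)^-\in x^0+\mathcal W,\qquad s-\varepsilon(s^0)^-\in s^0+\mathcal W^\perp,\qquad x^{\mathrm T}s\le\varepsilon G.$$
*It uses $O(\sqrt n\log n\,(\log n\log\gamma+\log(1/\varepsilon)))$ iterations, on programs with at most $2n+2$ variables.*

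**Proof.** A feasible point attaining $\omega_P$ shows that
$$\varphi(t)\le\omega_P/t\qquad(t>0). \tag{12}$$
Letting $t\to\infty$ in Lemma 4.2 gives $\varphi(\Gamma t_T)\le\varepsilon/4$. So $T$ is accepted, and Step 1 ends after $O(\log n)$ applications of Lemma 4.1.

Let $k$ be the index found, and put $\xi:=x[\Gamma t_k]$. Acceptance gives
$$\xi\ge-\varepsilon(x^0)^-,\qquad q^{\mathrm T}\xi^+\le\varepsilon\Gamma t_k.$$
In particular $\hat x\ge0$. If $k=0$, then $q^{\mathrm T}\xi^+\le\Gamma p^{\mathrm T}q$.

If $k\ge1$, then $k-1$ is rejected, so $\varphi(\Gamma t_{k-1})>7\varepsilon/8$ by (9). Lemma 4.2 now yields $\varphi(t_k/\Gamma)>5\varepsilon/8$. We only use the weaker inequality
$$\varphi(t_k/\Gamma)>\varepsilon/2. \tag{13}$$
With (12), it gives $\varepsilon t_k\le2\Gamma\omega_P$, and hence $q^{\mathrm T}\xi^+\le2\Gamma^2\omega_P$.

Since $\hat x\le\xi^++p$, both cases imply
$$q^{\mathrm T}\hat x\le2\Gamma^2(\omega_P+p^{\mathrm T}q)+p^{\mathrm T}q.$$
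A matrix with kernel $\mathcal W^\perp$ has the same $\kappa$, because the nonbasic parts of its tableaux are the negative transposes of those of $A$. So Step 2 gives the corresponding bound for $p^{\mathrm T}\hat s$, with $\omega_D$ in place of $\omega_P$.

Put $\bar x:=x^0+\varepsilon(x^0)^-$ and $\bar s:=s^0+\varepsilon(s^0)^-$. The pair $(\hat x,\hat s)$ is feasible for $\mathrm{LP}(\mathcal W,\bar x,\bar s)$. As $|\bar x|\le p$ and $|\bar s|\le q$, identity (3) shows that
$$\hat x^{\mathrm T}\hat s\le q^{\mathrm T}\hat x+p^{\mathrm T}\hat s+p^{\mathrm T}q\le7\Gamma^2G.$$
By Theorem 4.1, Step 3 returns a feasible pair of the same problem with gap at most $\varepsilon G$. Adding the iteration counts of the three steps completes the proof. □

### 4.4. Removing the parameter $\gamma$

**Corollary 4.1.** *No bound on $\kappa$ needs to be given. After $O(m^2n^2+n^3)$ operations of preprocessing, the output of Theorem 4.1 can be obtained within the iteration bound (2), and that of Theorem 4.2 within $\log n$ times (2).*

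**Proof.** By [2, Theorem 2.5], a positive diagonal matrix $\Delta$ with $\bar\chi_{A\Delta}\le n(\bar\chi_A^*)^3$ can be computed in the stated time. The conclusions of both theorems are invariant under the substitution $(x,s)\mapsto(\Delta^{-1}x,\Delta s)$. We may therefore assume $\kappa\le n(\bar\chi_A^*)^3$.

We use repeated squaring, as in [22]. Start with a guess $\gamma\ge4n$ such that
$$\log\gamma=\Theta\big(\log n+\log(1/\varepsilon)/\log n\big).$$
Whenever a step cannot be carried out or a check fails, square $\gamma$ and restart.

After each call of Algorithm 1, we check feasibility and the gap. In each search of Algorithm 2, we also check that $T$ is accepted and, if $k\ge1$, we certify (13) as follows. Put $t:=t_k/\Gamma$. If $t\le\Gamma t_{k-1}$, then (13) follows from the rejection of $k-1$ by monotonicity. Otherwise $t\ge t_0$, and we check that $\Phi_t(x[t])>5\varepsilon/8$, which implies (13) by (9).

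If all checks pass, the output has the required properties. The proofs above show that they all pass once $\gamma\ge4n\kappa$. An attempt with guess $\gamma$ takes $O(\sqrt n\log n\log\gamma)$ iterations for Algorithm 1, and $O(\sqrt n\log^2n\log\gamma)$ for Algorithm 2. These bounds double from one attempt to the next. The last guess is either the initial one or at most $(4n\kappa)^2$, and summing gives the result. □

## 5. Comparisons

**The theorem of Sturm and Zhang.** For integer data of length $L$ we may take $\gamma=2^{O(L)}$. Suppose that the nonzero entries of the feasible start lie between $2^{-O(L)}$ and $2^{O(L)}$, as they do for any pair of basic feasible solutions. Then $K=O(1+L/\log\gamma)$, so $\log(K+2)\log\gamma=O(L)$. Theorem 4.1 thus gives a gap below $2^{-2L}$ in $O(\sqrt nL)$ iterations. This is the conclusion of [17, Theorem 4.1], obtained without centrality or interior points. Unlike $O(\sqrt nL)$, the bound (2) stays fixed as the lengths of $b$, $c$ and the start grow.

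**Target following.** The bound (2) improves on (1) when $\log\sigma$ is of larger order than $\log n\log(n\bar\chi^*_A)$. For nearly centered starts, (1) remains better.

Short steps in the original problem cannot avoid the term $\log\sigma$. Let $n=2m$, let $A$ consist of two identity matrices side by side, and take
$$b=e,\qquad c=(0,e),\qquad x^0=(\tau e,(1-\tau)e),\qquad s^0=(e,2e),$$
with $0<\tau<1/2$. The initial gap is at most $2m$. Once it has been reduced by a factor 8, at least $m/2$ of the first $m$ variables are at least $1/2$. A step with $\|\mathrm{diag}(x)^{-1}\Delta x\|_2\le1$ raises the sum of their logarithms by at most $\sqrt m$. So at least $\frac12\sqrt m\ln(1/(2\tau))$ such steps are needed, which is unbounded as $\tau\to0$. Here $\kappa=1$, and Algorithm 1 with $\gamma=4n$ needs $O(\sqrt n\log^2n)$ iterations for every $\tau$.

**Exact methods.** The algorithms of [2,4,22] also give bounds free of $b$ and $c$, and they deliver an exact optimum. For reducing the gap by any factor $\varepsilon\ge n^{-O(1)}$, the bound (2) is smaller than the bound of [2] by a factor $n^2$. Algorithm 1 makes $O(\log n)$ approximate solves, where [4] makes $O(mn)$. The methods of [1,3] are governed by the straight line complexity of the instance, and the recent preprint [24] announces a strongly polynomial algorithm with $O(nm^2+m^{50})$ operations. Those bounds need no condition number, but they do not give an iteration count of order $\sqrt n$.

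Some cost for homogeneous systems is inherent in our problem. The program
$$\max\{w_1\mid w\in\mathcal W,\ w\ge0,\ w_1\le1\}$$
has an evident feasible pair with gap 1, and its optimal value is 0 or 1. Reducing that gap to $1/3$ decides whether $\mathcal W$ contains a nonnegative vector with $w_1>0$. For constant $\varepsilon$, (2) is within a factor $\log n$ of the bound of [21] for this special case, applied after rescaling.

**Normwise guarantees.** The usual approximate solvers bound the errors in terms of norms of the data; see [4, Section 1]. Such a bound is uninformative for a constraint whose right-hand side is much smaller than the others. To see what Theorem 4.2 gives instead, consider the feasible dual programs
$$\max\{g^{\mathrm T}z\mid Hz\le h,\ z\ge0\},\qquad \min\{h^{\mathrm T}y\mid H^{\mathrm T}y\ge g,\ y\ge0\}.$$
Let $A$ be $H$ with slack columns appended, and start from $x^0=(0,h)$ and $s^0=(-g,0)$. We obtain $z,y\ge0$ with
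$$Hz\le h+\varepsilon h^-,\qquad H^{\mathrm T}y\ge g-\varepsilon g^+,$$
$$(h+\varepsilon h^-)^{\mathrm T}y-(g-\varepsilon g^+)^{\mathrm T}z\le\varepsilon\,\big(|g|^{\mathrm T}z'+|h|^{\mathrm T}y'\big)$$
for every feasible pair $(z',y')$ of the original programs. Each constraint therefore holds to relative accuracy $\varepsilon$ in its own right-hand side.

If $g,h\ge0$, then $z$ and $y/(1-\varepsilon)$ are exactly feasible. Taking $z'=0$ and $y'$ optimal shows that $g^{\mathrm T}z$ is at least $1-2\varepsilon$ times the optimal value. The matrix $H$ may have entries of either sign, and the number of iterations is bounded independently of $g$ and $h$.

## References

[1] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L.A. Végh, "Interior point methods are not worse than simplex," arXiv:2206.08810.

[2] D. Dadush, S. Huiberts, B. Natura and L.A. Végh, "A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix," *Mathematical Programming* 204 (2024) 135–206; arXiv:1912.06252.

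[3] D. Dadush, Z.K. Koh, B. Natura, N. Olver and L.A. Végh, "Solving classes of linear programs with strongly polynomial straight line complexity in strongly polynomial time," arXiv:2610.26073 (2026).

[4] D. Dadush, B. Natura and L.A. Végh, "Revisiting Tardos's framework for linear programming: Faster exact solutions using approximate solvers," *Proceedings of FOCS* (2020); arXiv:2009.04942.

[5] I.I. Dikin, "Iterative solution of problems of linear and quadratic programming," *Soviet Mathematics Doklady* 8 (1967) 674–675.

[6] J. Edmonds and D.R. Fulkerson, "Bottleneck extrema," *Journal of Combinatorial Theory* 8 (1970) 299–306.

[7] D. Goldfarb and D. Xiao, "A primal projective interior point method for linear programming," *Mathematical Programming* 51 (1991) 17–43.

[8] B. Jansen, C. Roos, T. Terlaky and J.-Ph. Vial, "Primal–dual target-following algorithms for linear programming," *Annals of Operations Research* 62 (1996) 197–231.

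[9] M. Kojima, S. Mizuno and A. Yoshise, "A primal–dual interior point algorithm for linear programming," in: N. Megiddo, ed., *Progress in Mathematical Programming* (Springer, New York, 1989) pp. 29–48.

[10] Y.T. Lee and A. Sidford, "Solving linear programs with $\tilde O(\sqrt{\mathrm{rank}})$ linear system solves," arXiv:1910.08033.

[11] G.J. Minty, "On the axiomatic foundations of the theories of directed linear graphs, electrical networks and network-programming," *Journal of Mathematics and Mechanics* 15 (1966) 485–520.

[12] S. Mizuno, "A new polynomial time method for a linear complementarity problem," *Mathematical Programming* 56 (1992) 31–43.

[13] W. Oettli and W. Prager, "Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides," *Numerische Mathematik* 6 (1964) 405–409.

[14] M.W. Padberg, "Solution of a nonlinear programming problem arising in the projective method for linear programming," Manuscript, New York University (1985).

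[15] J. Renegar, "A polynomial-time algorithm, based on Newton's method, for linear programming," *Mathematical Programming* 40 (1988) 59–93.

[16] R.T. Rockafellar, "The elementary vectors of a subspace of $R^N$," in: *Combinatorial Mathematics and its Applications* (University of North Carolina Press, 1969) pp. 104–127.

[17] J.F. Sturm and S. Zhang, "An $O(\sqrt nL)$ iteration bound primal–dual cone affine scaling algorithm for linear programming," *Mathematical Programming* 72 (1996) 177–194.

[18] É. Tardos, "A strongly polynomial algorithm to solve combinatorial linear programs," *Operations Research* 34 (1986) 250–256.

[19] R.E. Tarjan, "An improved algorithm for hierarchical clustering using strong components," *Information Processing Letters* 17 (1983) 37–41.

[20] A.W. Tucker, "Dual systems of homogeneous linear relations," in: *Linear Inequalities and Related Systems* (Princeton University Press, 1956) pp. 3–18.

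[21] S.A. Vavasis and Y. Ye, "Condition numbers for polyhedra with real number data," *Operations Research Letters* 17 (1995) 209–214.

[22] S.A. Vavasis and Y. Ye, "A primal–dual interior point method whose running time depends only on the constraint matrix," *Mathematical Programming* 74 (1996) 79–120.

[23] Y. Ye, M.J. Todd and S. Mizuno, "An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm," *Mathematics of Operations Research* 19 (1994) 53–67.

[24] "Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations," preprint, arXiv:2612.15390 (2026).
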